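# Pairwise Consistency of Emergent Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that communicate over a small channel must use the same message for many inputs. Ben Zion et al. proposed a basic test for such protocols: two inputs that share a message should be closer, in mean squared distance, than two independent inputs. They analyzed it through a variance criterion, which favors the reconstruction objective over discrimination. We show that the two criteria are inequivalent, and we study the pairwise one for bounded inputs and globally optimal, unrestricted agents. With $k$ messages, the ratio of the two mean squared distances is at most $(1+\sqrt k)/2$ for any protocol, and optimal reconstruction can come arbitrarily close to this value, even on the real line. Standard discrimination keeps the ratio below $2$. A single-distractor game with distance-weighted candidates keeps it below $1$.

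Our main result determines, up to $O(1)$ bits per input dimension, the channel size beyond which squared-error reconstruction always passes the test. For inputs within $\Delta\ge2$ standard deviations of their mean, it is $\Theta((\log\Delta)^{16/15})$ messages on the line. In dimension $n$ it is $n^{n/4}e^{O(n)}$ messages, provided $n^{1/4}\le\Delta\le2^{2^n}$.

## 1 Introduction

When two things are described by the same word, we expect them to resemble each other. Emergent communication (EC) asks whether artificial agents acquire such regularities by playing a cooperative game [1]. A sender sees an input and chooses a message, which a receiver uses to solve one of two tasks:

- **Reconstruction.** The receiver estimates the input and is charged for its error.
- **Discrimination.** The receiver has to find the input among several candidates.

Ben Zion, Carmeli, Paradise and Belinkov [2] formalized the expectation above. For a protocol $S$ and independent inputs $X,X'$, they ask that

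$$\mathbb E\big[\|X-X'\|^2\,\big|\,S(X)=S(X')\big]<\mathbb E\|X-X'\|^2.\tag{1}$$

They then replace (1) by the condition that the message explains some of the variance of $X$. Optimal reconstruction protocols satisfy that condition, and optimal discrimination protocols need not.

The replacement is exact when messages are equally likely, but not in general. This leaves a natural question: *when are two inputs that share a message in an optimal protocol closer than two random inputs?* For reconstruction, this asks whether two points in the same optimal $k$-means cluster are closer than two random points.

We answer it in the worst case over bounded inputs, for unrestricted agents. First, **reconstruction can violate (1) by nearly the largest factor available to any protocol**, which is $(1+\sqrt k)/2$ for $k$ messages. In high dimension, this holds for every continuous, strictly increasing function of the distance used as a loss. Discrimination never reaches a factor of $2$, and **a distance-weighted game with one distractor always satisfies (1)**.

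Second, reconstruction does satisfy (1) once the channel is large enough relative to the dimension and range of the input. We **determine this critical channel size** for squared error, with matching bounds in both parameters.

## 2 Background and related work

### 2.1 Consistency in Lewis games

The closest work is [2]. Its Theorems 5.2 and 5.5 are stated for the variance criterion, and our results do not contradict them. Its Theorem 6.1 implies (1), but assumes a Lipschitz receiver whose error is small on every input. We ask what follows from optimality alone. Denamganaï [3] notes that reconstruction scores are unchanged by renaming messages. Proposition 4.1 shows that (1) is the part of spatial meaningfulness that renaming cannot repair.

### 2.2 Pairwise criteria in clustering

Comparing within-cluster and between-cluster distances is a classical way to validate a clustering [4]. We know of no earlier sharp bounds on such a comparison for optimal $k$-means partitions. Our distance-weighted game has the objective of squared min-sum clustering [5, 6]. Its analysis combines random labeling, as used for maximum cut, with the covering idea behind Pierce's quantization bound [7].

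### 2.3 Structure of optimal quantizers

Graf, Luschgy and Pagès [8] study optimal quantizers by inserting and deleting a center, and we borrow this device. Their estimates are asymptotic for a fixed distribution. Ours must be uniform over distributions and dimensions. To certify our examples we use a linear programming dual certificate, as in exact recovery results [9, 10]. Blanchard, Jaffe and Zhivotovskiy [11] also use heavy tails to obtain unbalanced $k$-means clusters, in a study of statistical consistency, which is a different notion.

## 3 Notation and task definitions

### 3.1 General notation

The input $X$ is a bounded, nonconstant random vector in $\mathbb R^n$, with law $\mu$ and variance $\sigma^2=\mathbb E\|X-\mathbb EX\|^2$. Its *range* is $\operatorname{ess\,sup}\|X-\mathbb EX\|/\sigma$. For example, the uniform distribution on $N$ points has range at most $\sqrt N$. We write $X'$ for an independent copy of $X$.

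A *protocol* is a measurable map $S$ into a set $M$ of $k$ messages, with $k\ge2$ unless stated otherwise. Message $m$ has probability $p_m$. The inputs sent to it form its *class*, with centroid $c_m$ and variance $V_m$. The collision probability is

$$\kappa=\Pr(S(X)=S(X'))=\sum_mp_m^2\ge1/k.$$

A protocol is *optimal* if, together with some receiver, it minimizes the expected loss over all senders and receivers.

### 3.2 Task definitions

**Reconstruction.** The receiver is a map $R:M\to\mathbb R^n$, and the loss is $\|R(S(X))-X\|^2$. Optimal protocols are the optimal $k$-means partitions [2, Lemma 5.1], which always exist [7].

**Discrimination.** The receiver sees the message and $d\ge2$ independent candidates, one of which is the target. The loss is the negative log-likelihood of the target's position. Optimal protocols are the minimizers of

$$\sum_mf(p_m),\qquad f(t)=t\,\mathbb E\log\big(1+\mathrm{Binomial}(d-1,t)\big),\tag{2}$$

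and $f$ is strictly convex [2, Lemma 5.3 and the proof of Corollary 5.4].

**Definition 1.** The *distance-weighted discrimination game* has two candidates, shown in random order, and the same loss. The pair (target, distractor) is drawn from
$$\frac{\|x-x'\|^2}{2\sigma^2}\,\mu(dx)\,\mu(dx').$$

Consistency is always evaluated on independent samples from $\mu$.

## 4 Pairwise consistency: a requirement that renaming cannot fix

Define the *pair ratio* $\rho$ and the *unexplained fraction* $U$ by

$$\rho(S)=\frac{\mathbb E[\|X-X'\|^2\mid S(X)=S(X')]}{\mathbb E\|X-X'\|^2}=\frac{\sum_mp_m^2V_m}{\kappa\sigma^2},\qquad U(S)=\frac{\sum_mp_mV_m}{\sigma^2}.$$

**Definition 2.** A protocol is *pairwise consistent* if $\rho(S)<1$.

This is inequality (1). The variance criterion [2, Definition 3] is $U(S)<1$. The derivation in [2, Appendix C.1] identifies the two by giving the shared message the law $p_m$. Conditioned on a collision, however, its law is $p_m^2/\kappa$. We always have $U\le1$, whereas $\rho$ can exceed $1$ when frequent messages are vague.

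**Example.** Take $k=2$ and nine equally weighted points: $e_1,\dots,e_7$ and two copies of $\frac34e_8$. Separating the double point from the others gives total squared error $6$. Joining it to $j$ of them, for $1\le j\le6$, gives $\frac{49}8-\frac1{4(j+2)}>6$. A single class gives $\frac{511}{72}$. The first partition is therefore the unique optimum, and it has $\rho=3888/3869>1$.

Now suppose that messages are vectors, with minimum distance $\varepsilon_M$. Following [2], a protocol is *spatially meaningful* if (1) holds with the conditioning event $\|S(X)-S(X')\|\le\varepsilon$, for every $0<\varepsilon\le\varepsilon_M$.

**Proposition 4.1.** [proof in A.1] *Assume the messages are not all equidistant. A protocol is pairwise consistent if and only if some permutation of $M$ makes it spatially meaningful.*

There is also a limit to how badly any protocol can fail.

**Lemma 4.2.** [proof in A.1] *Every protocol with $k$ messages has $\rho\le(1+\sqrt k)/2$.*

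## 5 Are optimal protocols pairwise consistent?

For each task we ask:

> *How large can the pair ratio of an optimal protocol be?*

- In reconstruction, it can approach the bound of Lemma 4.2.
- In standard discrimination, it is below $2$.
- In distance-weighted discrimination, it is below $1$.

### 5.1 Reconstruction results

A class can have large variance and still gain little from being split, because the variance is spread over many scales or many directions. An optimal sender then leaves it intact and spends its messages elsewhere. A class with probability $1/\sqrt k$ can already account for about half of all collisions.

**Theorem 5.1.** [proof in A.2] *Let $k\ge2$ and $\varepsilon>0$.*

*(a) There is an input on the real line for which every optimal reconstruction protocol has $\rho>(1+\sqrt k)/2-\varepsilon$. It can be taken finitely supported or atomless.*

*(b) Replace the loss by $\phi(\|R(S(X))-X\|)$, where $\phi$ is continuous and strictly increasing on $[0,\infty)$. The same conclusion holds for a finitely supported input in sufficiently high dimension.*

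For small $\varepsilon$, no naming of the messages makes these protocols spatially meaningful.

### 5.2 Discrimination results

Objective (2) ignores geometry, but it prevents a vague message from being much more frequent than the others.

**Theorem 5.2.** [proof in A.3] *For every $d\ge2$, every optimal discrimination protocol has $\rho<2$. If $X$ is atomless, it has $\rho\le1$. No constant smaller than $2$ works for all inputs and all $k$.*

Changing how the candidates are sampled gives consistency, together with a quantitative guarantee.

**Theorem 5.3.** [proof in A.3] *Every optimal protocol $S$ of the distance-weighted game is pairwise consistent. Moreover,*

$$\rho(S)\le2U_{\lfloor k/2\rfloor}\qquad\text{and}\qquad\rho(S)\le Ck^{-2/n}.$$

*Here $U_j$ is the unexplained fraction of an optimal reconstruction protocol with $j$ messages, and $C$ is an absolute constant. The second bound is optimal up to $C$: if $X$ is uniform on a ball, every protocol has $\rho\ge k^{-2/n}$.*

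*Remark.* Pairwise consistency does not imply the variance criterion either. Let $X$ equal $0$ with probability $0.8$ and each of $\pm1$ with probability $0.1$. For $k=2$, reporting whether $X=0$ is optimal in the distance-weighted game. This protocol has $\rho=5/17$ and $U=1$.

## 6 Channel size: when does reconstruction recover?

The inputs in Theorem 5.1 have growing range or growing dimension. We now fix both and increase the number of messages. Throughout this section the loss is squared error, $\Delta\ge2$, and $T=\log_2(4\Delta)$.

**Definition 3.** The *critical channel size* $k^*(n,\Delta)$ is the largest $k\ge1$ for which some input in $\mathbb R^n$ of range at most $\Delta$ has an optimal reconstruction protocol with $k$ messages that is not pairwise consistent.

The value $k=1$ always qualifies. The next lemma bounds both the number of messages and the pair ratio through one parameter $s$, which measures the resolution of the protocol.

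**Lemma 6.1.** [proof in A.4] *Let $X$ in $\mathbb R^n$ have range at most $\Delta$. Let $S$ be an optimal reconstruction protocol with $k\ge2$ messages and positive loss. There is $s>0$ such that, for an absolute constant $C$,*

$$k\le C\,T^{2/(n+2)}s^{-n},\qquad\rho(S)\le C\min\{\Delta^2,\sqrt n\}\,s^2+C\,18^n\,T\,s^{(n+4)/2}.$$

The first term in the bound on $\rho$ comes from variance spread over directions, and the second from variance spread over scales. Each has a matching construction.

### 6.1 Results

**Theorem 6.2.** [proof in A.5] *Let $\alpha_n=1+\frac{n^2}{(n+2)(n+4)}$. There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\Delta\ge2$,*

$$c\,\Lambda\le k^*(n,\Delta)^{1/n}\le C\,\Lambda,\qquad\text{where }\Lambda=\min\{\Delta,n^{1/4}\}+T^{\alpha_n/n}.$$

In fixed dimension, $k^*$ therefore has order $(\log\Delta)^{\alpha_n}$. The exponent is $16/15$ on the line and $7/6$ in the plane. When $n^{1/4}\le\Delta\le2^{2^n}$, the critical message length is $\frac n4\log_2n+O(n)$ bits. For comparison, one bit is enough for reconstruction to satisfy the variance criterion.

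The same argument gives the size of the worst pair ratio.

**Theorem 6.3.** [proof in A.5] *There is an absolute constant $C$ such that the following holds for $2\le\Delta\le2^{2^n}$ and $k\ge C^n$. The supremum of $\rho$, over inputs in $\mathbb R^n$ of range at most $\Delta$ and their optimal reconstruction protocols, is within a factor $C$ of*

$$\min\{\Delta^2,\sqrt n\}\;k^{-2/n}.$$

In this regime, the worst case of reconstruction exceeds that of distance-weighted discrimination by a factor of order $\min\{\Delta^2,\sqrt n\}$.

## 7 Limitations

Our results concern global optima of unrestricted agents, and the lower bounds use constructed inputs. We have run no experiments and make no claim about how often trained agents violate (1). The constants are large, so our construction exhibits the $\sqrt n$ factor only in very high dimension. Theorem 6.2 locates the last channel size at which failure is possible and does not describe every smaller size. Finally, the distance-weighted game is analyzed for one distractor only, and it reweights the target as well as the distractor.

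## 8 Conclusion

Explaining variance and keeping inputs with the same message close are different requirements. Reconstruction meets the first with two messages, but its worst-case guarantee for the second begins only beyond the channel size of Theorem 6.2. A discrimination game with suitably sampled candidates meets the second for every $k\ge2$. Evaluations of emergent protocols should therefore report the pair ratio alongside the explained variance.

## A Proofs

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$, and $\mathbb E[Y;F]$ for $\mathbb E[Y\mathbf 1_F]$. We use two standard volume bounds:

- A ball of radius $R$ can be covered by at most $(1+2R/r)^n$ balls of radius $r$.
- For $\eta\le1$, the unit ball contains a set $Z_\eta$ of at least $\eta^{-n}$ points at mutual distance at least $\eta$.

Put $w(x)=1+\|x\|$. For $i\ge0$, *shell $i$* is the set $\{2^i\le w<2^{i+1}\}$. If $\mathbb EX=0$ and $\sigma=1$, then $\mathbb Ew(X)^2\le4$.

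### A.1 Pairwise consistency proofs

**Proof of Proposition 4.1.** For $\varepsilon<\varepsilon_M$, the spatial condition is exactly $\rho<1$, which does not depend on the names. This proves necessity. For sufficiency, only $\varepsilon=\varepsilon_M$ remains. Set

$$H_{mm'}=\mathbb E\big[\|X-X'\|^2-2\sigma^2;\ S(X)=m,\ S(X')=m'\big].$$

The entries of $H$ sum to zero, and its trace is $\tau=2\sigma^2\kappa(\rho-1)<0$. Let $\gamma<1$ be the fraction of ordered pairs of distinct messages at distance $\varepsilon_M$. After a uniformly random renaming, the sum of the entries at message distance at most $\varepsilon_M$ has expectation $\tau-\gamma\tau<0$. Some renaming makes this sum negative, which is the required inequality. ∎

**Proof of Lemma 4.2.** Let $p=\max_mp_m$. Then $\rho\le pU/\kappa\le p/\kappa$. Since $\kappa\ge p^2+(1-p)^2/(k-1)$,

$$\frac\kappa p\ge\frac{kp+1/p-2}{k-1}\ge\frac2{1+\sqrt k}.\qquad∎$$

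Both inequalities in this display are equalities when one message has probability $p$ and all the others have probability $q$, where

$$p=\frac1{\sqrt k},\qquad q=\frac1{k+\sqrt k}.\tag{3}$$

### A.2 Reconstruction proofs

We build inputs from *pieces*, which are finitely supported measures $\mu_m$ with mass $p_m$ and centroid $c_m$. Given $\lambda>0$, the *region* of a piece is

$$N_m=\big\{y:\ \|x-y\|^2<\|x-c_m\|^2+\lambda/p_m\text{ for some }x\in\operatorname{supp}\mu_m\big\}.$$

It contains $c_m$ and the support of the piece. A piece is *$\lambda$-stable* if, for all unit vectors $\theta$ and all $t>0$,

$$\mu_m\{x:|\langle x-c_m,\theta\rangle|>t\}\le\frac\lambda{40t^2}.$$

A single atom is stable, and its region is the open ball of radius $\sqrt{\lambda/p_m}$ around it.

**Lemma A.1.** *Let the law of $X$ be proportional to a sum of $k$ $\lambda$-stable pieces with disjoint regions. Then the pieces are the classes of every optimal reconstruction protocol with $k$ messages.*

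**Proof.** Let $\nu=\sum_m\mu_m$. On piece $m$, put $a(x)=\|x-c_m\|^2+\lambda/p_m$, and define

$$G(y)=\int\big(a(x)-\|x-y\|^2\big)_+\,d\nu(x).$$

We claim that $G\le\lambda$, with equality only at the centroids. At most one piece contributes to $G(y)$, say piece $m$, and $G(c_m)=\lambda$. For $y\ne c_m$, write $y=c_m+v\theta$ with $v>0$ and $\|\theta\|=1$. Set $b=\lambda/p_m$ and $\xi=\langle x-c_m,\theta\rangle$. Then

$$G(y)=\int(b+2v\xi-v^2)_+\,d\mu_m.$$

Integrating the stability bound gives $\int(|\xi|-t)_+\,d\mu_m\le\lambda/(40t)$.

If $v^2\le b/2$, we use $z_+=z+(-z)_+$ and $\int\xi\,d\mu_m=0$ to get

$$G(y)\le\lambda-p_mv^2+2v\int\Big(|\xi|-\frac b{4v}\Big)_+d\mu_m\le\lambda-\tfrac45p_mv^2<\lambda.$$

If $v^2>b/2$, then

$$G(y)\le p_m\Big(b-\frac{v^2}2\Big)_++2v\int\Big(|\xi|-\frac v4\Big)_+d\mu_m\le\tfrac34\lambda+\tfrac15\lambda<\lambda.$$

This proves the claim. For any receiver outputs $y_1,\dots,y_k$, it follows that

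$$\int\min_j\|x-y_j\|^2d\nu\ge\int a\,d\nu-\sum_jG(y_j)\ge\sum_m\int\|x-c_m\|^2d\mu_m.$$

Equality forces every $y_j$ to be a centroid. Since $c_l\notin N_m$ for $l\ne m$, every input is strictly closest to its own centroid. Hence equality also requires that all centroids occur, and the optimal classes are the pieces. ∎

**Lemma A.2.** *For $0<\lambda\le p$ and an integer $J\ge2$, put $a=\lambda/240$. The* tail piece *has total mass $p$, with mass $a4^{-j}$ at $-2^je_1$ for $1\le j\le J$ and the rest at the origin. It is $\lambda$-stable, and its region lies in $\{y_1<2\sqrt{\lambda/p}\}$. Its total squared error about its centroid is at least $\lambda J/480$.*

**Proof.** The centroid is $c=-\gamma e_1$, with $0<\gamma\le a/p\le\sqrt{a/p}$. For $t\ge2\gamma$, the inequality $\|x-c\|>t$ implies $\|x\|>t/2$, and such points have mass at most $16a/(3t^2)$. For $t<2\gamma$, the entire mass is $p\le a/\gamma^2\le4a/t^2$. Both bounds are at most $\lambda/(40t^2)$.

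Every support point satisfies $x_1+\|x-c\|\le\gamma\le\sqrt{\lambda/p}$, which gives the claim about the region. The squared error is $aJ-p\gamma^2\ge a(J-1)\ge\lambda J/480$. ∎

**Proof of Theorem 5.1.** Take $p,q$ from (3).

(a) Let $\lambda=q$. Use a tail piece of mass $p$, and atoms of mass $q$ at $3,6,\dots,3(k-1)$. The region of the tail piece lies in $(-\infty,2)$, and the other regions are intervals of radius $1$. Lemma A.1 therefore applies.

As $J\to\infty$, the squared error $W$ of the tail piece tends to infinity while the centroids stay bounded. Thus $\sigma^2=W+O(1)$, and

$$\rho=\frac{pW}{\kappa\sigma^2}\longrightarrow\frac p\kappa=\frac{1+\sqrt k}2.$$

For an atomless input, fix $J$ and add independent uniform noise on $[-\delta,\delta]$. As $\delta\to0$, the loss converges uniformly over bounded sets of outputs, so the optimal outputs converge to the unique optimal ones found above. Each original atom is strictly closest to its own centroid. For small $\delta$, the optimal classes are therefore the smoothed pieces, and $\rho$ changes by $o(1)$.

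(b) Fix $0<\delta<1$. Put mass $p/B$ at each of $e_1,\dots,e_B$, and mass $q$ at each point $z_j=\delta e_{B+j}$ for $1\le j<k$. Let $B\to\infty$, and take any optimal pair of agents for each $B$.

Every output in use lies in the unit ball, since otherwise projecting it would lower the loss. We may set unused outputs to zero. By optimality, each input is sent to a nearest output.

Each output has at most $\sqrt B$ coordinates exceeding $B^{-1/4}$ in absolute value. So all but $k\sqrt B$ of the points $e_i$ are *typical*: they satisfy $\|e_i-y\|^2=1+\|y\|^2+o(1)$ for every output $y$. The loss is thus at least

$$p\,\phi\Big(\sqrt{1+\min_y\|y\|^2}\Big)+q\sum_j\phi\big(\min_y\|z_j-y\|\big)-o(1).$$

The outputs $0,z_1,\dots,z_{k-1}$ achieve loss $p\phi(1)+(1-p)\phi(0)$. Hence each of these $k$ separated points is within $o(1)$ of an optimal output, and this accounts for all the outputs.

Every typical $e_i$ is then sent to the output near $0$, and each $z_j$ to the output near $z_j$. One class has probability $p-o(1)$ and variance $1-o(1)$, and the others have probability $q+o(1)$. Since $\sigma^2\le p+\delta^2$,

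$$\liminf_{B\to\infty}\rho\ge\frac p{p+\delta^2}\cdot\frac{1+\sqrt k}2.$$

Choosing $\delta$ small and then $B$ large completes the proof. ∎

### A.3 Discrimination proofs

**Proof of Theorem 5.2.** Let $p_*$ be the smallest of the $k$ message probabilities. A class with $V_m>0$ contains a set of probability $\eta\in(0,p_m/2]$. If $p_*+\eta<p_m$, moving this set to the rarest message lowers (2), by strict convexity. Therefore $p_m\le p_*+\eta$, and so $p_m\le2p_*$.

It follows that $\rho\le2p_*U/\kappa\le2p_*/\kappa$. If the probabilities are not all equal, then $p_*<1/k\le\kappa$ and $\rho<2$. If they are all equal, then $\rho=U\le1$. For atomless $X$ we can take $\eta$ arbitrarily small, which forces equal probabilities.

For sharpness, take $k+1$ equally likely points: $\pm1$, and $k-1$ distinct points tending to $0$. It is optimal to merge $\pm1$ and keep the other points separate. Then $\rho\to2(k+1)/(k+3)$, which tends to $2$ as $k$ grows. ∎

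**Proof of Theorem 5.3.** By symmetry, the two candidates are equally likely to be the target. The best receiver incurs loss $\log2$ if they share a message and $0$ otherwise. An optimal $S$ therefore minimizes

$$Q(S)=\frac{\mathbb E[\|X-X'\|^2;\ S(X)=S(X')]}{2\sigma^2}=\kappa\rho(S).$$

For every measurable map $\pi$ from inputs to probability vectors on $M$, we have

$$\rho(S)\le kQ(S)\le\frac k{2\sigma^2}\,\mathbb E\big[\|X-X'\|^2\langle\pi(X),\pi(X')\rangle\big].\tag{4}$$

To prove the second inequality, partition the support into finitely many sets of diameter at most $\delta$, on each of which $\pi$ varies by at most $\delta$. Label the sets independently, using $\pi$ at a representative point. The expected value of $kQ$ for this random protocol is at least $kQ(S)$. Pairs in the same set have squared distance at most $\delta^2$, so this expectation tends to the right side of (4) as $\delta\to0$.

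From now on, assume $\mathbb EX=0$ and $\sigma=1$.

*Consistency.* Choose $\theta$ with $v=\mathbb E[X\langle X,\theta\rangle]\ne0$. For small $t>0$, let
$$\pi(x)=(1/k,\dots,1/k)+t\langle x,\theta\rangle(1,-1,0,\dots,0).$$
Then $\langle\pi(x),\pi(x')\rangle=1/k+2t^2\langle x,\theta\rangle\langle x',\theta\rangle$, and (4) gives $\rho(S)\le1-2kt^2\|v\|^2<1$.

*Comparison with reconstruction.* Take any partition into at most $k/2$ classes, with probabilities $\tilde p_i$ and variances $\tilde V_i$. Put $A=\sum_i\tilde p_i\tilde V_i^{1/2}$. If $A=0$, then $Q(S)=0$. Otherwise, reserve

$$k_i=\max\big\{1,\ \lceil k\tilde p_i\tilde V_i^{1/2}/(2A)\rceil\big\}$$

messages for class $i$, so that $\sum_ik_i\le k$. On each class, let $\pi$ be uniform on the reserved messages. Then (4) gives

$$\rho(S)\le k\sum_i\frac{\tilde p_i^2\tilde V_i}{k_i}\le2A^2\le2\sum_i\tilde p_i\tilde V_i.\tag{5}$$

This proves $\rho(S)\le2U_{\lfloor k/2\rfloor}$.

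*Rate.* Let $u=30k^{-1/n}$. Since $\rho(S)<1$, we may assume $u\le1$. For each $i$ with $2^i\le1/u$, partition shell $i$ into at most $(5/(u2^i))^n$ sets, each inside a ball of radius $u4^i$. Put all remaining inputs in one class, which has probability at most $4u^2$.

There are at most $3(5/u)^n\le k/2$ classes. The last class contributes at most $2u$ to $A$, because $\tilde p_i\tilde V_i\le1$. The others contribute at most $u\,\mathbb Ew(X)^2\le4u$. By (5), $\rho(S)\le72u^2$.

*Optimality of the rate.* Balls minimize variance among sets of a given volume. For $X$ uniform on a ball, every class therefore has $V_m\ge p_m^{2/n}$. Jensen's inequality gives

$$\rho\ge\kappa^{-1}\sum_mp_m\cdot p_m^{1+2/n}\ge\kappa^{2/n}\ge k^{-2/n}.\qquad∎$$

### A.4 Proof of Lemma 6.1

Normalize so that $\mathbb EX=0$ and $\sigma=1$. Let $D(x)$ be the distance from $x$ to the nearest centroid, and write $D=D(X)$. By optimality, $X$ is almost surely sent to a nearest centroid. There are $k$ distinct centroids, since otherwise adding an output would lower the positive loss.

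Let $\delta_m$ be the distance from $c_m$ to the nearest other centroid. Define

$$\lambda=\min_mp_m\delta_m^2,\qquad s=\lambda^{1/(n+2)}.$$

By Jensen's inequality, $\sum_mp_mw(c_m)^2\le4$, and some centroid, say $c_1$, has norm at most $1$. Hence $D(x)\le w(x)$ for all $x$, and $\delta_m\le w(c_m)$ for $m\ne1$. In particular, $\lambda\le4$. The inputs and centroids lie in at most $T$ shells.

**Step 1: packing the centroids.** For $m\ne1$, let $r_m=\delta_m/w(c_m)$. Then $\sum_{m\ne1}r_m^{-2}\le4/\lambda$.

The open balls $B(c_m,\delta_m/2)$ are disjoint. Those with $m\ne1$ and $c_m$ in shell $i$ lie in $B(0,3\cdot2^i)$, so the sum of $r_m^n$ over one shell is at most $6^n$. By Hölder's inequality, the number of centroids in any $I\ge1$ shells is at most

$$1+(4/\lambda)^{n/(n+2)}(6^nI)^{2/(n+2)}\le148\,I^{2/(n+2)}s^{-n}.$$

Taking all the shells gives the bound on $k$. The centroids in shells $0$ and $1$ carry probability at least $3/4$, by Markov's inequality. Cauchy–Schwarz then gives

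$$\kappa\gtrsim s^n.\tag{6}$$

**Step 2: moving one output.** Delete a centroid attaining $\lambda$. Sending its class to the nearest other centroid shows that the loss rises by at most $\lambda$. The deletion decreases no input's distance to the output set. Inserting any point $y$ cannot bring the loss below the optimum, so

$$\mathbb E\big(D^2-\|X-y\|^2\big)_+\le\lambda\qquad\text{for all }y\in\mathbb R^n.\tag{7}$$

We derive two consequences.

First, fix $m$ and $t>0$. Take $y=c_m+\tau\theta$, where $\tau=t/(2\sqrt n)$ and $\theta$ is uniform on the unit sphere. For $x$ in class $m$, the integrand in (7) is at least $\tau^2$ whenever $\langle x-c_m,\theta\rangle\ge\tau$. If $D(x)>t$, this event has probability at least $3/32$. This follows from symmetry and the Paley–Zygmund inequality, since $\mathbb E\theta_1^2=1/n$ and $\mathbb E\theta_1^4\le3/n^2$. Averaging (7) over $\theta$ gives

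$$\Pr(S(X)=m,\ D>t)\lesssim n\lambda/t^2.\tag{8}$$

Second, let $0<u\le1$. Cover shell $i$ by at most $(9/u)^n$ balls of radius $u2^{i-1}$. If $x$ is in this shell and $D(x)>uw(x)$, the center $y$ of a ball containing $x$ satisfies $\|x-y\|\le D(x)/2$. Summing (7) over these centers gives

$$\mathbb E\big[D^2;\ X\text{ in shell }i,\ D>uw(X)\big]\le\tfrac43\lambda(9/u)^n.\tag{9}$$

**Step 3: decomposing the error.** For $u\in\{1/2,1/4,1/8,\dots\}$, let

$$F_u=\{uw(X)<D\le2uw(X)\},\qquad W_{m,u}=\mathbb E[D^2;\ S(X)=m,\ F_u].$$

The events $F_u$ partition $\{D>0\}$. Thus $\rho=\sum_u\rho_u$, where $\rho_u=\kappa^{-1}\sum_mp_mW_{m,u}$.

For $u=1/2$, we use $p_m\le\sqrt\kappa$, then (6), then (9) on every shell:

$$\rho_{1/2}\lesssim s^{-n/2}\,T\,18^n\lambda=18^nTs^{(n+4)/2}.\tag{10}$$

Now let $u\le1/4$. On $F_u\cap\{S(X)=m\}$ we have $|w(X)-w(c_m)|\le D\le w(X)/2$. Therefore

$$w(X)\le2w(c_m),\qquad\tfrac23uw(c_m)<D\le4uw(c_m).$$

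By (8), $W_{m,u}\lesssim n\lambda$. For every set $A$ of messages, Cauchy–Schwarz and (6) now give

$$\frac1\kappa\sum_{m\in A}p_mW_{m,u}\le\Big(\frac1\kappa\sum_{m\in A}W_{m,u}^2\Big)^{1/2}\lesssim s\Big(n\sum_{m\in A}W_{m,u}\Big)^{1/2}.\tag{11}$$

**Step 4: summing over $u\le1/4$.** Suppose first that $u\le36s$. Since $\sum_mW_{m,u}\le16u^2$, inequality (11) gives $\rho_u\lesssim\sqrt n\,su$. Also $D\le4u\Delta$ on $F_u$, so $\rho_u\le16u^2\Delta^2$. Summing either geometric series, these scales contribute

$$\lesssim\min\{\Delta^2,\sqrt n\}\,s^2.\tag{12}$$

Suppose next that $u=36as$ with $a>1$. The messages with $w(c_m)>a\sqrt n$ have total probability at most $4/(a^2n)$. By (6) and $W_{m,u}\lesssim n\lambda$, they contribute $\lesssim s^2/a^2$ to $\rho_u$.

Let $A$ consist of the other messages. Their inputs in $F_u$ satisfy $w(X)\le2a\sqrt n$, so they occupy at most $\log_2(4a\sqrt n)$ shells. By (9),

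$$\sum_{m\in A}W_{m,u}\lesssim s^2(4a)^{-n}\log_2(4a\sqrt n).$$

By (11), they contribute

$$\lesssim s^2\big(n(4a)^{-n}\log_2(4a\sqrt n)\big)^{1/2}\lesssim s^2a^{-1/4}.$$

The values of $a$ exceed $1$ and form a geometric progression with ratio $2$. These scales therefore contribute $\lesssim s^2$ in total. Adding (10) and (12) proves the lemma. ∎

### A.5 Channel size proofs

Put $h=\min\{\Delta,n^{1/4}\}$, and note that $\alpha_n=\frac2{n+2}+\frac{2n}{n+4}$. We begin with the two matching constructions.

**Lemma A.3 (many directions).** *Let $R=h/7\ge4$ and $k\ge n$. There is an input in $\mathbb R^n$ of range at most $\Delta$ whose optimal reconstruction protocols have $\rho\ge R^2k^{-2/n}/8400$.*

**Proof.** Set

$$\eta=k^{-1/n},\quad j=\lceil k/R^4\rceil,\quad p=\frac1{R^2j},\quad q=\frac{1-R^{-2}}{k-j},\quad r=\frac{\eta R}{10},\quad\lambda=\frac{q\eta^2}4.$$

Since $k\ge n\ge R^4$, we have $\frac{R^2}{2k}\le p\le\frac{R^2}k$ and $\frac{15}{16k}\le q\le\frac1k$. Use two kinds of pieces:

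- $k-j$ atoms of mass $q$, at distinct points of $Z_\eta$;
- $j$ pieces of mass $p$, each uniform on $\{c\pm re_i:1\le i\le n\}$, with distinct centroids $c\in R(4e_1+Z_\eta)$.

The second kind is $\lambda$-stable by Chebyshev's inequality. Indeed, $n\ge(7R)^4$ gives
$$\frac{pr^2}n\le\frac{R^4\eta^2}{100kn}\le\frac\lambda{40}.$$

The regions of the atoms are disjoint balls of radius $\eta/2$ inside $B(0,3/2)$. Since $\lambda/p\le\eta^2$, each other region lies in $B(c,2r+\eta)\subset B(c,\eta R/2)$. These balls are disjoint and avoid $B(0,3/2)$. Lemma A.1 applies.

The pieces of the second kind have total mass $R^{-2}$, and their points have norm between $2.9R$ and $5.1R$. Hence

$$1\le R^{-2}(1-R^{-2})(2.9R-1)^2\le\sigma^2\le\mathbb E\|X\|^2\le28.$$

The support has diameter at most $7R$, so the range is at most $\Delta$. These pieces contribute $jp^2\ge1/(2k)$ to $\kappa$, while the atoms contribute at most $1/k$. Each has variance $r^2$, so $\rho\ge r^2/(3\cdot28)$. ∎

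**Lemma A.4 (many scales).** *For all $n\ge1$ and $\Delta\ge2$, we have $k^*(n,\Delta)\gtrsim T^{\alpha_n}$.*

**Proof.** Let $K=2\cdot10^6$ and $J=\lfloor\log_2(\Delta/22)\rfloor\ge T-8$. If $J<K^6$, then $T^{\alpha_n}\le T^2$ is bounded, and $k^*\ge1$ suffices. Otherwise, set

$$\eta_0=(K/J)^{2/(n+4)},\qquad\eta_1=\dots=\eta_J=\eta_0J^{1/(n+2)},\qquad\lambda=\eta_0^{n+2}/4.$$

The condition $J\ge K^6$ ensures that every $\eta_i\le1$. Use a tail piece with $J$ scales and mass $p=\eta_0^{n/2}$. For each $0\le i\le J$, add a *layer* of $\lceil\eta_i^{-n}\rceil$ atoms in $2^i(6e_1+Z_{\eta_i})$, each of mass

$$q_i=\frac{4\lambda}{4^i\eta_i^2}\le\eta_0^n.$$

The regions in layer $i$ are disjoint balls of radius $2^{i-1}\eta_i$, inside the slab $\{4.5\cdot2^i<y_1<7.5\cdot2^i\}$. These slabs are disjoint, and the region of the tail piece lies in $\{y_1<1\}$. Lemma A.1 applies, with

$$k\ge J\eta_1^{-n}=J^{2/(n+2)}(J/K)^{2n/(n+4)}\ge J^{\alpha_n}/K^2.$$

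We next check the range. Layer $0$ has mass in $[1,2]$, and layer $i\ge1$ has mass in $[4^{-i}/J,\ 2\cdot4^{-i}/J]$. The layers together have mass at most $3$, and the total mass lies in $[1,4]$.

The second moments of layer $0$, the remaining layers, and the tail piece are at most $98$, $98$ and $1$. So $\sigma^2\le200$ after normalization. Layers $0$ and $i\ge1$ are at distance at least $1.5\cdot2^i$, so

$$\sigma^2=\tfrac12\mathbb E\|X-X'\|^2\ge\frac1{16}\sum_{i=1}^J\frac{4^{-i}}J(1.5\cdot2^i)^2=\frac9{64}.$$

The support has diameter at most $8\cdot2^J$, so the range is at most $22\cdot2^J\le\Delta$.

Finally, the formula for $\rho$ is unchanged if all class masses are scaled together. Before normalization, their squares sum to at most $p^2+3\eta_0^n=4\eta_0^n$. By Lemma A.2,

$$\rho\ge\frac{p\,\lambda J/480}{200\cdot4\eta_0^n}=\frac{J\eta_0^{(n+4)/2}}{1536000}=\frac K{1536000}>1.\qquad∎$$

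**Proof of Theorem 6.2.** *Lower bound.* Let $R=h/7$. If $R\ge200$, apply Lemma A.3 with $k=\lfloor R/100\rfloor^n\ge2^n\ge n$. It gives $\rho>1$, so $(k^*)^{1/n}\ge R/200$. If $R<200$, the same bound follows from $k^*\ge1$. Lemma A.4 gives $(k^*)^{1/n}\gtrsim T^{\alpha_n/n}$. Together, these show that $(k^*)^{1/n}\gtrsim\Lambda$.

*Upper bound.* Suppose an optimal protocol with $k\ge2$ has $\rho\ge1$. Its loss is positive, so Lemma 6.1 applies. One of the two terms bounding $\rho$ is at least $1/2$, which gives $1/s\lesssim\max\{h,T^{2/(n+4)}\}$. With $g=T^{2/(n(n+2))}$, we obtain

$$k^{1/n}\lesssim g\max\{h,\ T^{2/(n+4)}\},\qquad gT^{2/(n+4)}=T^{\alpha_n/n}.$$

If $g\le2$, this is $\lesssim\Lambda$. If $g>2$, then

$$T^{2/(n+4)}=g^{n(n+2)/(n+4)}\ge2^{n/2}\ge h,$$

so $k^{1/n}\lesssim T^{\alpha_n/n}\le\Lambda$. ∎

**Proof of Theorem 6.3.** A protocol with zero loss has $\rho=0$. For any other optimal protocol, apply Lemma 6.1. The assumption on $\Delta$ gives $T\le4^n$, so $s\lesssim k^{-1/n}$. If $k\ge C^n$ for a large enough absolute $C$, then $s\le72^{-2}$, and

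$$18^nTs^{(n+4)/2}\le(72\sqrt s)^ns^2\le s^2.$$

Hence $\rho\lesssim h^2k^{-2/n}$.

For the lower bound, use Lemma A.3 when $h\ge28$. When $h<28$, take $X$ uniform on a ball. Its range is $\sqrt{(n+2)/n}\le2$, and Theorem 5.3 gives $\rho\ge k^{-2/n}\gtrsim h^2k^{-2/n}$. ∎
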